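# Homotopy paths in state constrained optimal control that Newton's method cannot follow

Claude

*Autonomous unpublished manuscript*

**Abstract** Schiela proved that the central path of a barrier method of sufficiently high order can be followed, with full Newton steps, to the solution of a state constrained control problem. He noted that no such result was available for Moreau–Yosida or Lavrentiev regularization. We show that it is false for both. We construct a problem with smooth data, a Slater point and a control operator of finite rank on which the undamped semismooth Newton method, started on the path, stays at a fixed distance from the solution for every nonincreasing sequence of regularization parameters. For distributed elliptic control on suitable smooth planar domains, the path is lost at a fixed parameter and is not recovered above a prescribed, arbitrarily small one. Conversely, both paths can be followed whenever they are strictly complementary.

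**Keywords** Path-following in function space · State constraints · Semismooth Newton methods · Moreau–Yosida regularization · Lavrentiev regularization

**Mathematics Subject Classification** 49M15 · 90C33 · 65K15

## 1 Introduction

Pointwise state constraints are usually treated by regularization and continuation. The regularized solutions form a path that ends at the solution, and Newton's method converges locally at each point of this path. These two facts do not imply that the path can be followed, because the regions of convergence may shrink so fast that the admissible parameters accumulate at a positive value.

Schiela [12] raised this issue and settled it for barrier methods of sufficiently high order. By his Theorem 5, one Newton step per parameter suffices for convergence if the parameters are chosen suitably. In [12, Sect. 8] he pointed out that the two main competitors, Moreau–Yosida regularization [5, 8] and Lavrentiev regularization [10], lack such a theorem. For these methods one knows convergence of the path, estimates of its length [5, 6, 10], and local superlinear convergence of the semismooth Newton corrector [5, 7, 8]. Global convergence of the corrector is known under additional hypotheses of M-matrix type [4]. For strongly convex control problems it can also be enforced by a line search [13].

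The aim of this paper is to show that Schiela's theorem extends to neither method. Throughout, Newton steps are undamped and the regularization parameters $t_k$ are nonincreasing. In Sect. 4 we construct a smooth problem that satisfies all assumptions of [12] and on which, for both regularizations and *every* sequence $t_k$, the iterates started on the path stay away from the solution. Neither small updates nor additional corrector steps help. The control operator of this example has finite rank.

In Sect. 5 we turn to the model problem of [12], distributed control of $-\Delta y+y=u$ with Neumann conditions, and the bound $y\ge0$. Here we prove failure on a parameter interval $[\underline t,t_*[$, where $t_*$ is fixed, $\underline t>0$ is arbitrarily small, and the domain and the desired state depend on $\underline t$. In both examples strict complementarity fails at $t_*$. This is unavoidable: in Sect. 6 we prove the missing convergence theorem for strictly complementary paths.

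For a fixed complementarity problem, cycles of the semismooth Newton method are known from Ben Gharbia and Gilbert [1] and from Curtis, Han and Robinson [3], and we use the matrix of [3] as a building block. Those cycles come from a bad initial guess, which is what continuation is meant to prevent. Our task is to make a cycle unavoidable for the warm start, for all parameter updates, and in function space. The effect also differs from the mesh dependence analyzed by Papadopoulos and Hintermüller [11], which concerns unregularized problems. In our examples every Newton step is well defined in function space.

## 2 Two regularizations of the state constraint

For $\alpha>0$ and $y_d\in L_2(\Omega)$ we consider

$$
\min\ J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{s.t.}\quad Ay=Bu,\quad y\ge\underline y\ \text{ on }\overline\Omega. \tag{1}
$$

Here $\|\cdot\|$ is the norm of $L_2(\Omega)$ or the corresponding operator norm. We write $\chi_E$ for multiplication by the indicator function of $E$, and $|E|$ for the measure of $E$.

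**Assumption 1** The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz. The operator $A$ is closed, densely defined in $C(\overline\Omega)$, and maps its domain bijectively onto a reflexive space, into which $B$ maps $L_2(\Omega)$ continuously. For some $\beta\in\,]0,1]$ we have $\underline y\in C^{0,\beta}(\overline\Omega)$, and $S=A^{-1}B:L_2(\Omega)\to C^{0,\beta}(\overline\Omega)$ is continuous. Some control satisfies $Su>\underline y$ on $\overline\Omega$. Finally, $S+t$ is invertible on $L_2(\Omega)$ for all $t>0$.

The last condition is needed only for Lavrentiev regularization. The others imply Assumptions 1–3 of [12]. Hence [12, Theorem 5] applies: for a barrier of order at least $d/\beta$ and a start on or sufficiently near the central path, there are barrier parameters $\mu_k\to0$ such that one full Newton step per parameter yields iterates converging to the solution $(y_*,u_*)$ of (1).

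### 2.1 The regularized problems

Let $t>0$. Moreau–Yosida regularization (MY) replaces the state constraint by the penalty $\frac1{2t}\|\max(0,\underline y-y)\|^2$. Lavrentiev regularization (L) replaces it by $y+tu\ge\underline y$. With $y=Su$, the optimality systems consist of

$$
\text{(MY)}\qquad \alpha u+S^*(y-y_d-\lambda)=0,\qquad w=y-\underline y+t\lambda, \tag{2}
$$

$$
\text{(L)}\qquad \alpha u+S^*(y-y_d-\lambda)=t\lambda,\qquad w=y-\underline y+tu, \tag{3}
$$

respectively, together with

$$
\lambda\ge0,\qquad w\ge0,\qquad\lambda w=0. \tag{4}
$$

Let $G=(\alpha+S^*S)^{-1}$. Elimination of $u$ gives $w=M_t\lambda+r_t$, where

$$
M_t=t+SGS^*\ \text{ for (MY)},\qquad M_t=(S+t)G(S^*+t)\ \text{ for (L)}.
$$

The operator $M_t$ is bounded, self-adjoint and coercive, and $M_t$, $r_t$ are norm continuous in $t$. We set

$$
a_t=t\ \text{ for (MY)},\qquad a_t=t^2/\alpha\ \text{ for (L)},
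$$

so that $M_t-a_t$ is compact.

Two pairs that satisfy (4) obey $(\lambda-\lambda',w-w')\le0$. Hence the unique solution of a complementarity problem with a coercive operator depends Lipschitz continuously on the constant term. It follows that the solutions $y(t),u(t),\lambda(t),w(t)$ are continuous in $t$. They form the *path*.

The path converges to $(y_*,u_*)$ as $t\to0$. Indeed, by the Slater condition $u_*$ is a limit of bounded controls with strictly feasible states. Each of these is admissible and free of penalty for small $t$, so the upper limit of the regularized optimal values is at most $J(y_*,u_*)$. Weak limit points of $u(t)$ are feasible, and strong convexity gives $u(t)\to u_*$.

### 2.2 Newton path-following

For a measurable set $E\subset\Omega$, the *Newton step* $\mathcal N(E;t)$ is the unique solution $(y,u,\lambda,w)$ of (2) or (3) with

$$
w=0\ \text{ on }E,\qquad\lambda=0\ \text{ on }\Omega\setminus E.
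$$

This is the semismooth Newton step for $\min(\lambda,w)=0$, also known as the primal-dual active set step [4]. The next active set is $E_+=\{\lambda>w\}$. For (MY) it equals $\{y<\underline y\}$. If $E_+=E$, the step lies on the path.

**Algorithm 1**

select $t_0>0$ and $E_0\subset\Omega$

for $k=0,1,\dots$

- $(y_{k+1},u_{k+1},\lambda_{k+1},w_{k+1}):=\mathcal N(E_k;t_k)$
- $E_{k+1}:=\{\lambda_{k+1}>w_{k+1}\}$
- select $t_{k+1}\in\,]0,t_k]$

We say that the algorithm is *started on the path* if $E_0=E(t_0)$, where $E(t)=\{\lambda(t)>0\}$.

*Remark 1* Since $t_{k+1}=t_k$ is allowed, any number of corrector steps is covered. So is a step size control that rejects an update and restarts from an earlier iterate with a smaller update. Every iterate computed by such a scheme belongs to some run of Algorithm 1.

## 3 A cycle that attracts the warm start

Let $P=\{1,2,3,4\}$ and

$$
Q=\begin{pmatrix}4&5&-5&0\\5&9&-5&0\\-5&-5&8&1\\0&0&1&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\\1\\4\end{pmatrix}.
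$$

The matrix is positive definite, because

$$
x^TQx=(x_3+x_4)^2+\tfrac17(7x_3-5x_1-5x_2)^2+\tfrac1{21}(3x_1+10x_2)^2+\tfrac23x_2^2. \tag{5}
$$

For $I\subset P$ let $x(I)$ be the vector supported on $I$ that satisfies $Qx=b$ on $I$. Put

$$
v(I)=x(I)+b-Qx(I),\qquad T(I)=\{i:v_i(I)>0\}.
$$

Thus $v=x$ on $I$ and $v=b-Qx$ off $I$. The map $T$ is the active set update for minimizing $\frac12x^TQx-b\cdot x$ over $x\ge0$.

**Lemma 1** *The following values hold.*

| $I$ | $v(I)$ | $T(I)$ |
|---|---|---|
| $\emptyset$ | $(2,1,1,4)$ | $P$ |
| $P$ | $(3,-1,1,3)$ | $\{1,3,4\}$ |
| $\{1,3,4\}$ | $\frac13(-1,-2,-2,14)$ | $\{4\}$ |
| $\{4\}$ | $(2,1,-3,4)$ | $\{1,2,4\}$ |
| $\{1,2,4\}$ | $\frac1{11}(13,-6,2,44)$ | $\{1,3,4\}$ |
| $I_*:=\{1,4\}$ | $\frac12(1,-3,-1,8)$ | $I_*$ |

*In particular, the family $\mathcal T$ of the first five sets is invariant under $T$ and does not contain the optimal set $I_*$.*

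*Proof* In each row, let $x$ agree with the listed vector on $I$ and vanish elsewhere. Substitution shows that $b-Qx$ vanishes on $I$ and agrees with the listed vector off $I$. □

All listed entries have modulus at least $2/11$, so their signs persist under small perturbations of $Q$ and $b$.

Now replace $b$ by $\tau b$ and let $\tau$ increase through zero. For $\tau<0$ the optimal set is $\emptyset$. For every $\tau>0$, however small, the iteration started from this set enters the cycle. Both examples below rest on this mechanism.

*Remark 2* Eliminating $x_4$ gives, up to a sign convention, the cycling example of [3], with right hand side $(2,1,-3)$. That example alone does not obstruct continuation: its optimal set for $\tau<0$ is $\{2,3\}$, from which one step leads to the optimal set $\{1\}$ for $\tau>0$. The fourth variable steers the warm start into the cycle.

## 4 Stagnation for every sequence of parameters

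It is tempting to represent each index of Sect. 3 by an interval on which the state is constant. Continuous data, however, require transition zones between the intervals. As $t\to0$, any active part of such a zone acts as an equality constraint, however small its measure. We therefore route all transitions through one auxiliary value. This value stays positive, but it is a linear combination of two values whose constraints are always active.

### 4.1 Construction of the problem

Let $e_1,\dots,e_6$ be the unit vectors of $\mathbb R^6$. Extend $b$ and $Q$ by zeros, and set

$$
p=e_5+e_6,\qquad h=e_5-2e_6 .
$$

The construction depends on a large number $N$ and a small number $\eta>0$, chosen in this order. Constants in $O(\eta)$ may depend on $N$.

Let $\Omega=\,]0,6+\eta[$ consist of six unit intervals $\Omega_1,\dots,\Omega_6$ and five gaps between them. Choose a smooth map $\phi:\overline\Omega\to\mathbb R^6$ with $\phi=e_i$ on $\Omega_i$. On the $i$th gap, $\phi$ runs along the segment from $e_i$ to $h$, rests at $h$ on an interval, and then runs along the segment from $h$ to $e_{i+1}$. Define

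$$
Z_i=\{\phi\in[e_i,h[\,\},\qquad\Gamma_E=\int_E\phi\phi^T,\qquad E^0=\{\phi\cdot p>0\},\qquad m=\Gamma_{E^0}p .
$$

Since $h\cdot p=-1$, we have $\Omega_5\cup\Omega_6\subset E^0\subset Z_5\cup Z_6$. Hence $m$ is supported on $\{5,6\}$, and $m=p+O(\eta)$.

For large $N$ the matrix

$$
W_0=NQ+e_5e_5^T+e_6e_6^T-\tfrac12(bp^T+pb^T)
$$

is positive definite, and $W_0p=p-b$. With $f=p-b-W_0m=O(\eta)$ put

$$
W=W_0+\frac{fm^T+mf^T}{|m|^2}-\frac{(f\cdot m)\,mm^T}{|m|^4}.
$$

Then $W=W_0+O(\eta)$ is symmetric and positive definite, and $Wm=p-b$. For sufficiently small $\kappa>0$ there is an invertible matrix $\Theta$ with

$$
\Gamma_\Omega+\alpha(\Theta\Theta^T)^{-1}=(\kappa W)^{-1}.
$$

Let $\omega$ be a compact interval in the interior of $\{\phi=h\}$. Let $\psi_1,\dots,\psi_6$ be smooth orthonormal functions with mean zero and support in $\omega$. We define

$$
Su=\phi\cdot z,\qquad z=\Theta\,\big((u,\psi_i)\big)_{i=1}^6 .
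$$

This is the solution operator for $Ay=-y''+y$ with Neumann conditions and the control operator $B=AS$, which has rank six and a smooth kernel. Since $S^2=0$, the operator $S+t$ is invertible. We choose $y_d$ in the span of the components of $\phi$ such that

$$
\int_\Omega\phi\,y_d=(\kappa W)^{-1}z^0,\qquad z^0=\tfrac12b-p .
$$

For each method define $t_*$ by $a_{t_*}=\kappa$, and fix $t_0$ larger than both values of $t_*$. Finally, let $\underline y\le0$ be smooth, supported in $\{\phi=h\}$, and so negative on $\omega$ that

$$
\underline y<-t_0\,|\psi\cdot\Theta^{-1}z|\quad\text{on }\omega\quad\text{whenever }|z|_\infty\le3. \tag{6}
$$

The vector $z=(1,1,1,1,3,1)$ gives $\phi\cdot z\ge1$, and thus a Slater point. Assumption 1 holds with $\beta=1$.

### 4.2 An invariant family of active sets

We use the parameters

$$
s=\frac{a_t}\kappa,\qquad\rho=\frac s{1+s},\qquad\tau=\frac12-\rho .
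$$

As $t$ decreases, $\tau$ increases. It vanishes at $t_*$ and tends to $1/2$.

**Lemma 2** *Let $t\le t_0$ and $E\subset\{\phi\ne h\}$. For both methods, the state of $\mathcal N(E;t)$ is $\phi\cdot z$, where $z$ is the unique solution of*

$$
z+s^{-1}W\Gamma_Ez=z^0. \tag{7}
$$

*If $h\cdot z>0$ and $|z|_\infty\le3$, then $E_+=\{\phi\cdot z<0\}$.*

*Proof* We have $\lambda=0$ on $\omega$. Testing the first equation of (2) or (3) with the $\psi_i$ therefore gives $z=z^0+\kappa W\int\phi\lambda$. The range of $S^*$ is spanned by the $\psi_i$. For (L) this yields $u=t\lambda/\alpha$ outside $\omega$, and $u=\psi\cdot\Theta^{-1}z$ on $\omega$. Thus $w=y-\underline y+a_t\lambda$ outside $\omega$ for both methods, and $\lambda=-\chi_Ey/a_t$. This proves (7). Its solution is unique because $W^{-1}+s^{-1}\Gamma_E$ is positive definite.

Outside $\omega$, the inequality $\lambda>w$ is equivalent to $y<\underline y$. On $\{\phi=h\}$ we have $y>0\ge\underline y$, and (6) gives $w>0=\lambda$ on $\omega$. The formula for $E_+$ follows. □

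Outside $\omega$ the control thus acts as a virtual control in the sense of [9], which is why one example serves for both methods.

For $I\in\mathcal T$ write $K=I\cup\{5,6\}$. For $\tau\ge0$ let $\mathcal E(I,\tau)$ be the family of measurable sets $E$ with

$$
\bigcup_{i\in K}\Omega_i\subset E\subset\bigcup_{i\in K}Z_i,\qquad|\phi\cdot p|\le22\,\tau\ \text{ on }E\,\triangle\,E^0. \tag{8}
$$

These families increase with $\tau$, and $E^0\in\mathcal E(\emptyset,0)$.

**Proposition 1** *Let $N$ be sufficiently large and then $\eta$ sufficiently small. For all $0<t<t_*$, $I\in\mathcal T$ and $E\in\mathcal E(I,\tau)$, the step $\mathcal N(E;t)$ satisfies $E_+\in\mathcal E(T(I),\tau)$. Moreover,*

$$
\Big|\frac{Nz_i}{s\tau}+v_i(I)\Big|\le\frac1{10}\quad(i\in I),\qquad\Big|\frac{z_i}\tau+v_i(I)\Big|\le\frac1{10}\quad(i\in P\setminus I). \tag{9}
$$

*Proof* Here $0<s<1$ and $0<\tau<1/2$. By (8), the matrix $\Gamma_E$ vanishes outside the block $K\times K$, and on this block it is the identity up to $O(\eta)$. Define $\xi$, supported on $K$, by $z=-\rho p-s\xi$ on $K$. Since $\rho/s=1-\rho$,

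$$
-s^{-1}\Gamma_Ez=(1-\rho)m+\Gamma_E\xi+r,\qquad r=(1-\rho)\int_\Omega(\chi_E-\chi_{E^0})(\phi\cdot p)\,\phi .
$$

The integrand vanishes on all $\Omega_i$, so (8) gives $r=O(\eta\tau)$. Using $Wm=p-b$, we rewrite (7) as

$$
z=-\rho p-\tau b+W(\Gamma_E\xi+r). \tag{10}
$$

On $K$ this reads $s\xi+W(\Gamma_E\xi+r)=\tau b$. The matrices $s+(W_0)_{KK}$ are uniformly positive definite. Hence, uniformly in $s$,

$$
\xi=\tau\xi^0+O(\eta\tau),
$$

where $\xi^0$ is supported on $K$ and solves $(s+W_0)\xi^0=b$ on $K$.

Rows 5 and 6 of this system give $\xi_5^0=\xi_6^0=b\cdot\xi^0/(2+2s)$. After their elimination, the components of $(s+W_0)\xi^0$ in $P$ are those of $NQ_s\xi_P^0$, where

$$
Q_s=Q+\frac1N\Big(s-\frac{bb^T}{2+2s}\Big)\in\mathbb R^{4\times4}.
$$

Thus $N\xi_P^0$ is the vector $x(I)$ for the matrix $Q_s=Q+O(1/N)$. For $i\in I$ we have $z_i=-s\xi_i$. For $i\in P\setminus I$, equation (10) gives $z_i/\tau=(NQ_s\xi^0_P-b)_i+O(\eta)$. Choosing $N$ large and then $\eta$ small, we obtain (9) and $|\xi_5|,|\xi_6|\le\tau/8$.

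Since $s\le2\rho$, it follows that

$$
|z_5+\rho|,\ |z_6+\rho|\le\rho\tau/4,\qquad h\cdot z\ge\rho/2,\qquad|z_i|\le5\tau\quad(i\in P).
$$

Lemma 2 gives $E_+=\{\phi\cdot z<0\}$. By these bounds, (9) and Lemma 1, the component $z_i$ is negative for $i\in T(I)\cup\{5,6\}$ and positive otherwise. Together with $h\cdot z>0$, this proves the inclusions in (8) for $E_+$ and $T(I)$.

It remains to bound $\phi\cdot p$ on $E_+\triangle E^0$. At a point of this set in $Z_5\cup Z_6$, exactly one of $\phi\cdot z$ and $-\rho\,\phi\cdot p$ is negative. Hence

$$
\rho|\phi\cdot p|\le|\phi\cdot(z+\rho p)|\le\tfrac34\rho\tau .
$$

A point of this set in $Z_i$, $i\in P$, belongs to $E_+$. Write $\phi=(1-\sigma)e_i+\sigma h$ there, so that $|\phi\cdot p|=\sigma\le1$. From $\phi\cdot z<0$ we get $\sigma\rho/2\le5\tau$. Therefore $\sigma=2\sigma(\rho+\tau)\le22\tau$. □

### 4.3 Failure of path-following

**Theorem 1** *For every $\alpha>0$ there is a problem (1) on an interval, with $Ay=-y''+y$ and Neumann conditions, smooth $y_d$ and $\underline y$, and a control operator of finite rank with smooth kernel, that satisfies Assumption 1 and $\|y_*\|_\infty\le1$, and has the following property. For both (MY) and (L) there are $0<t_*<t_0$ such that every run of Algorithm 1 started on the path at $t_0$ satisfies*

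$$
\|y_k-y_*\|\ge\tfrac15\qquad\text{for all }k\ge1 .
$$

*If $t_k<t_*$ for some $k$, then the sequence $y_k$ does not converge.*

*Proof* Take the problem of Sect. 4.1. For $t_*\le t\le t_0$ and $E=E^0$, the solution of (7) is $z=-\rho p-\tau b$, where $-1/2<\tau\le0$. Lemma 2 gives $E_+=E^0$. Thus $E(t)=E^0$ on this interval, and the iterates stay on the path as long as $t_k\ge t_*$. They satisfy $z_2=-\tau\le1/2$.

From the first index with $t_k<t_*$ on, Proposition 1 applies inductively, because $\tau$ does not decrease. The associated index sets are $\emptyset$, $P$, and then the cycle of Lemma 1. By (9) we again have $z_2\le1/2$ in every step. Moreover, $z_2\le-\tau/2$ when $I=\{4\}$, and $z_2\ge\tau/2$ when $I=\{1,3,4\}$. Since $y_k=z_2$ on $\Omega_2$, the states do not converge.

It remains to locate $y_*$. The optimal control lies in the span of the $\psi_i$. On this span $J$ equals $\frac1{2\kappa}(z-z^0)^TW^{-1}(z-z^0)$ up to a constant, and feasibility implies $z\ge0$. Let $\xi$ be supported on $K=I_*\cup\{5,6\}$ and solve $W\xi=b/2$ on $K$. Put

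$$
z_*=z^0+W(m+\xi)=W\xi-b/2 .
$$

Then $z_*=0$ on $K$. For $N$ large and $\eta$ small, the elimination in the preceding proof, with $s=0$ and $\tau=1/2$, and the last row of Lemma 1 give

$$
\xi_1,\xi_4>0,\qquad|\xi_5|,|\xi_6|\le\tfrac1{16},\qquad|z_{*,2}-\tfrac34|\le\tfrac1{20},\qquad|z_{*,3}-\tfrac14|\le\tfrac1{20}.
$$

So $z_*$ and $m+\xi$ are nonnegative and complementary, and $z_*$ is the minimizer over $z\ge0$. As $h\cdot z_*=0$, we have $0\le\phi\cdot z_*\le1$. This state is feasible and therefore equals $y_*$. On the unit interval $\Omega_2$ we conclude that $y_*-y_k\ge\frac7{10}-\frac12=\frac15$. □

Since $d=\beta=1$, the logarithmic barrier method does solve this problem, by [12, Theorem 5].

## 5 Distributed control of an elliptic equation

We now consider the model problem of [12, Sect. 2.3] with a constant bound:

$$
\min J(y,u)\quad\text{s.t.}\quad-\Delta y+y=u\ \text{ in }\Omega,\quad\partial_ny=0\ \text{ on }\partial\Omega,\quad y\ge0. \tag{11}
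$$

On a smooth bounded planar domain it satisfies Assumption 1. Only $\Omega$ and $y_d$ remain at our disposal. We first realize Lemma 1 on a weighted graph and then approximate the graph by a domain.

### 5.1 A reformulation

Let $A\ge1$ be self-adjoint on an $L_2$-space, and let $S=A^{-1}$ and $\underline y=0$. Put $H=\alpha A^2+1$ and $R_t=(1+tL)^{-1}$, where

$$
L=H,\quad H_t=HR_t\ \text{ for (MY)},\qquad L=A,\quad H_t=HR_t^2\ \text{ for (L)}.
$$

Solving (2) and (3) for $y$ and $\lambda$ in terms of $w$ gives

$$
\lambda=H_tw-R_ty_d,\qquad y=R_t(w+ty_d)\ \text{ for (MY)},\qquad y=R_tw\ \text{ for (L)}. \tag{12}
$$

Given $t_*>0$ and $0\le g\in\operatorname{dom}L$, we choose $y_d=-(1+t_*L)g$. In this section $\tau=t_*-t$. Then

$$
\lambda=H_tw+g-\tau b_t,\qquad b_t=-LR_tg=t^{-1}(R_tg-g). \tag{13}
$$

In particular $w(t_*)=0$ and $\lambda(t_*)=g$. It also follows from (12) that

$$
y(t)-y(t_*)=R_t\big(w(t)+\tau g\big)\ \text{ for (MY)},\qquad y(t)-y(t_*)=R_tw(t)\ \text{ for (L)}. \tag{14}
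$$

### 5.2 A problem on a graph

Consider a graph with $n$ nodes, masses $m_i>0$ and symmetric edge weights $\kappa_{ij}$. On $\mathbb R^n$ with the inner product $\sum m_iz_iz_i'$, define

$$
(\Lambda z)_i=m_i^{-1}\sum_j\kappa_{ij}(z_i-z_j),\qquad\hat A=1+\Lambda .
$$

A hat marks the quantities of Sect. 5.1 for $\hat A$. The quantities $\hat R_t$, $\hat H_t$ and $\hat b_t$ are continuous up to $t=0$. For $I\subset P$ let $\hat w=\hat w(I,t)$ be supported on $I$ and solve $\hat H_t\hat w=\hat b_t$ on $I$.

**Lemma 3** *There are a connected planar weighted graph whose nodes include $P$, a vector $\hat g$ with $\hat g=0$ on $P$ and $\hat g\ge1$ elsewhere, and $t_*>0$ such that, for both methods, all $t\in[0,t_*]$ and all $I\in\mathcal T\cup\{I_*\}$:*

1. *for $i\in P$, the number $(\hat w+\hat b_t-\hat H_t\hat w)_i$ is nonzero and has the sign of $v_i(I)$;*
2. *for $i\notin P$, we have $\hat g_i+\tau(\hat H_t\hat w-\hat b_t)_i\ge1/2$.*

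*Proof* Take eleven nodes, a small $\varepsilon>0$, and the edges and masses

$$
\kappa_{13}=\kappa_{23}=5,\quad\kappa_{35}=4,\quad\kappa_{45}=\kappa_{27}=2,\quad\kappa_{16}=3,\quad\kappa_{26}=10,\quad\kappa_{i,7+i}=\varepsilon^2\ \ (i\in P),
$$

$$
m_1=m_2=m_4=\varepsilon^{-1},\quad m_3=7,\quad m_5=4,\quad m_6=21,\quad m_7=6,\quad m_8=\dots=m_{11}=\varepsilon^3 .
$$

The graph is connected and has only one cycle, so it is planar. Let $\hat g_5=\hat g_6=\hat g_7=1$ and $(\hat g_8,\dots,\hat g_{11})=\varepsilon^{-3}(2,1,2,4)$.

For $z$ supported on $P$ put $x=(z_1,z_2,2z_3,z_4)$. As $\varepsilon\to0$,

$$
(\Lambda z,\Lambda z)\to x^TQx,\qquad-\varepsilon(\Lambda\hat g,z)\to b\cdot x,\qquad-\varepsilon^2(\Lambda\hat g,\Lambda z)\to b\cdot x. \tag{15}
$$

In the first limit the nodes $5,3,6,7$ contribute the four squares of (5), and the other nodes contribute $O(\varepsilon)$. The second follows from $-(\Lambda\hat g,z)=\sum_{i\in P}\sum_j\kappa_{ij}\hat g_jz_i$. For the third, the nodes $8,\dots,11$ contribute $\varepsilon^{-2}b\cdot x$ to $-(\Lambda\hat g,\Lambda z)$, and the other nodes contribute $O(\varepsilon^{-1})$.

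Fix a small $\varepsilon$ and multiply all edge weights by $N$, so that $\hat A$ becomes $1+N\Lambda$. As $N\to\infty$, we have $(\hat H_0z,z)/(\alpha N^2)\to(\Lambda z,\Lambda z)$. For (MY), $(\hat b_0,z)/(\alpha N^2)\to-(\Lambda\hat g,\Lambda z)$. For (L), $(\hat b_0,z)/N=-(\Lambda\hat g,z)$.

The signs in assertion 1 do not change if the quadratic form, the linear form or the variables are multiplied by positive numbers. So (15) and Lemma 1 give assertion 1 at $t=0$ for large $N$. Both assertions follow by continuity if $t_*$ is small. □

### 5.3 From the graph to a domain

Approximating a graph Laplacian by chambers and thin channels is a classical device in spectral geometry (cf. [2]). We prove the version that we need.

Draw the graph of Lemma 3 with long straight edges and without crossings. Around node $i$ place a smooth convex chamber $C_i$ of area $m_i$. Near each point where an edge leaves $C_i$, let the boundary be flat and orthogonal to the edge.

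For an edge $\{i,j\}$ use Cartesian coordinates $(s,r)$ in which its part between the chambers is $[0,\ell]\times\{0\}$. Add the channel $\{0\le s\le\ell,\ |r|<\varrho(s)\}$, where $\varrho=\delta\kappa_{ij}\ell/2$ on $[\delta,\ell-\delta]$. Towards both ends, $\varrho$ increases monotonically to twice this value, in such a way that the corners are rounded off smoothly. For small $\delta>0$ we obtain a smooth domain $\Omega_\delta$.

On $\Omega_\delta$ let $A=-\delta^{-1}\Delta+1$ with Neumann conditions, and $S_\delta=A^{-1}$. The dilation $\Omega=\sqrt\delta\,\Omega_\delta$ turns $A$ into the operator of (11) and multiplies all $L_2$-norms by the same factor. We may therefore work on $\Omega_\delta$.

Let $\Pi z$ be the function that equals $z_i$ on $C_i$ and zero on the channels. Then $\Pi$ is an isometry, and $\Pi^*y$ is the vector of chamber means of $y$.

**Lemma 4** *We have $\|S_\delta-\Pi\hat A^{-1}\Pi^*\|\to0$ as $\delta\to0$. For each compact set $C'\subset C_i$ there is a constant $C$, independent of $\delta$ and $f$, such that $|S_\delta f-(\Pi^*S_\delta f)_i|\le C\sqrt\delta\,\|f\|$ on $C'$.*

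*Proof* Let $\|f\|\le1$, $y=S_\delta f$ and $\bar y=\Pi^*y$. Testing with $y$ gives $\|y\|\le1$ and $\|\nabla y\|^2\le\delta$. By the Sobolev–Poincaré inequality,

$$
\|y-\bar y_i\|_{L_4(C_i)}\le C\sqrt\delta .
$$

Since $-\Delta y=\delta(f-y)$, interior $H^2$-regularity yields the second assertion.

Consider a channel that leaves $C_i$ at $s=0$. The rectangle $\{-\sqrt\delta<s<0,\ |r|<\delta\kappa_{ij}\ell\}$ lies in $C_i$ and has area of order $\delta^{3/2}$. By Hölder's inequality, the mean of $|y-\bar y_i|^2$ over it is $O(\delta^{1/4})$. Every point of the channel with $s\le\ell/2$ is joined to this rectangle, within $\Omega_\delta$, by a segment parallel to the axis. Integrating $\partial_sy$ along these segments and averaging over the rectangle gives

$$
\frac1\delta\int_{|r|<\varrho(s)}|y(s,r)-\bar y_i|^2\,dr\le C\delta^{1/4}+C\,\frac{s+\sqrt\delta}\delta\,\|\nabla y\|^2\le C(\delta^{1/4}+s).
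$$

The same holds from the other end. Hence $\|y-\Pi\bar y\|=O(\sqrt\delta)$. Moreover, the means of $y$ over the cross sections $s=\delta$ and $s=\ell-\delta$ are $\bar y_i+O(\delta^{1/8})$ and $\bar y_j+O(\delta^{1/8})$.

Extend $z\in\mathbb R^n$, $|z|\le1$, to a continuous function that equals $z_i$ on $C_i$ and on the adjacent rounded channel ends, and is affine in $s$ on $[\delta,\ell-\delta]$. Testing the equation for $y$ with this function gives

$$
\sum_{\{i,j\}}\kappa_{ij}(\bar y_i-\bar y_j)(z_i-z_j)+\sum_im_i(\bar y-\Pi^*f)_iz_i=O(\delta^{1/8}).
$$

Thus $\bar y=\hat A^{-1}\Pi^*f+O(\delta^{1/8})$, which proves the first assertion. □

### 5.4 An invariant family of inactive sets

Fix a method and $\underline t\in\,]0,t_*[$, and let $t\in[\underline t,t_*]$. Put $K_t=1-a_tH_t$. In terms of $S=S_\delta$, whose spectrum lies in $[0,1]$, we have

$$
\text{(MY)}\quad R_t=\frac{S^2}{S^2+t(\alpha+S^2)},\quad H_t=\frac{\alpha+S^2}{S^2+t(\alpha+S^2)};\qquad\text{(L)}\quad R_t=\frac S{S+t},\quad H_t=\frac{\alpha+S^2}{(S+t)^2}.
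$$

So $H_t$ is bounded and coercive, uniformly in $t$ and $\delta$. Moreover, $R_t$ and $K_t$ are given by continuous functions on $[0,1]\times[\underline t,t_*]$ that vanish for $S=0$. Let $\theta>0$ be small. By Lemma 4 and polynomial approximation, all sufficiently small $\delta$ satisfy

$$
\|K_t-\Pi\hat K_t\Pi^*\|+\|R_t-\Pi\hat R_t\Pi^*\|\le\theta^3\qquad\text{for all }t\in[\underline t,t_*]. \tag{16}
$$

We define a smooth function $g\ge0$ as follows.

- On $C_i$ with $i\notin P$, let $g=\hat g_i$.
- On $C_i$ with $i\in P$, let $g$ be independent of $\delta$, take values in $[0,1]$, equal $1$ near $\partial C_i$, and vanish outside a thin boundary layer.
- On each channel, let $g$ be a monotone function of $s$ that is constant on the outer thirds and connects the two adjacent values.

Then $g$ and $\Delta g$ satisfy the Neumann condition. Hence $g\in\operatorname{dom}L$, and $y_d=-(1+t_*L)g$ is smooth up to the boundary. We choose first the layers and then $\delta$ so that the union $\Omega'$ of layers and channels has measure at most $\theta^6$. Outside $\Omega'$ we have $g=\Pi\hat g$.

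From now on, constants $C$ depend only on $\alpha$, the data of Lemma 3 and $\underline t$. Put

$$
\gamma_t=a_tt_*/t,\qquad p_t=a_tt^{-1}R_tg .
$$

Then $\|p_t-\Pi\hat p_t\|\le C\theta^3$, and (13) becomes

$$
w-a_t\lambda=q-\gamma_tg,\qquad q:=\tau p_t+K_tw. \tag{17}
$$

For a Newton step with inactive set $F=\Omega_\delta\setminus E$, and next inactive set $F_+$, this gives

$$
w=\chi_F(q-\gamma_tg),\qquad F_+=\{q\ge\gamma_tg\}. \tag{18}
$$

Let $C_I=\bigcup_{i\in I}C_i$. We denote by $\mathcal F(I,\tau)$ the family of measurable sets $F$ with

$$
|F\,\triangle\,C_I|\le\theta^2,\qquad\|\chi_Fg\|\le\theta\tau .
$$

These families increase with $\tau$.

**Proposition 2** *Let $\theta$ be sufficiently small. For all $t\in[\underline t,t_*[$, $I\in\mathcal T\cup\{I_*\}$ and $F\in\mathcal F(I,\tau)$, the Newton step satisfies*

$$
F_+\in\mathcal F(T(I),\tau),\qquad\|w-\tau\Pi\hat w(I,t)\|\le C\theta\tau. \tag{19}
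$$

*The path satisfies $\|w(t)-\tau\Pi\hat w(I_*,t)\|\le C\theta\tau$.*

*Proof* Let $\hat q=\hat p_t+\hat K_t\hat w$. On $P$ this vector equals $\hat w+a_t(\hat b_t-\hat H_t\hat w)$. Hence $\chi_I\hat q=\hat w$. By Lemma 3 and compactness of $[\underline t,t_*]$, the components $\hat q_i$, $i\in P$, have the signs of $v_i(I)$ and are bounded away from zero. For $i\notin P$, Lemma 3 gives $\tau\hat q_i-\gamma_t\hat g_i\le-a_t/2$.

We first estimate $q$ in $L_2$. By (17) and (18),

$$
(1-K_t\chi_F)q=\tau p_t-\gamma_tK_t\chi_Fg,\qquad(1-\hat K_t\chi_I)\hat q=\hat p_t. \tag{20}
$$

The matrix $1-\hat K_t\chi_I$ is block triangular, with diagonal blocks $a_t(\hat H_t)_{II}$ and the identity. So it has a uniformly bounded inverse, and the same holds for $1-\Pi\hat K_t\chi_I\Pi^*$. For every measurable set $Z$ we have $\|\Pi^*\chi_Z\|\le C|Z|^{1/2}$. The function $\chi_Fg$ is supported in $(F\setminus C_I)\cup\Omega'$, which has measure at most $2\theta^2$. With (16) we obtain

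$$
\|K_t\chi_F-\Pi\hat K_t\chi_I\Pi^*\|\le C\theta,\qquad\|K_t\chi_Fg\|\le C\theta^2\tau .
$$

For small $\theta$, comparison of the two equations in (20) yields $\|q-\tau\Pi\hat q\|\le C\theta\tau$. The estimate in (19) now follows from (18).

Next we improve this to a pointwise estimate outside a much smaller set. Inserting the estimate for $w$ into $q=\tau p_t+K_tw$ and using (16), we find

$$
q=\tau\Pi\bar q+e,\qquad\bar q=\hat p_t+\tau^{-1}\hat K_t\Pi^*w,\qquad|\bar q-\hat q|\le C\theta,\qquad\|e\|\le C\theta^3\tau .
$$

Let $Z=\Omega'\cup\{|e|>\theta\tau\}$. By Chebyshev's inequality,

$$
|Z|\le C\theta^4,\qquad\|\chi_Zq\|\le C\theta^2\tau. \tag{21}
$$

Outside $Z$ we have $g=\Pi\hat g$ and $|q-\tau\Pi\hat q|\le C\theta\tau$. For small $\theta$, the sign properties of $\hat q$ therefore show that $F_+$ and $C_{T(I)}$ agree outside $Z$. In particular $g=0$ on $F_+\setminus Z$, while $0\le\gamma_tg\le q$ on $F_+$. So (21) gives

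$$
|F_+\triangle\,C_{T(I)}|\le C\theta^4,\qquad\|\chi_{F_+}g\|\le C\theta^2\tau .
$$

For small $\theta$ this completes the proof of (19).

For the last assertion take $I=I_*$ and $F=C_{I_*}\setminus\Omega'$. Since $T(I_*)=I_*$, we have $F\triangle F_+\subset Z$. The negative parts $w^-$ and $\lambda^-$ are supported in $F\triangle F_+$. On this set $|w-a_t\lambda|\le|q|$, by (17), (18) and $g=0$ on $F$. Hence $\|w^-\|+\|\lambda^-\|\le C\theta^2\tau$. The positive parts satisfy (4), and they satisfy (13) with the additional constant term $\lambda^--H_tw^-$. Coercivity of $H_t$ gives $\|w^+-w(t)\|\le C\theta^2\tau$, and the assertion follows from (19). □

### 5.5 Loss of the path

**Theorem 2** *For every $\alpha>0$ there are $t_*>0$ and $c>0$ with the following property. For every $\underline t\in\,]0,t_*[$ and each of the methods (MY) and (L), there are a smooth bounded domain $\Omega\subset\mathbb R^2$, a desired state $y_d\in C^\infty(\overline\Omega)$ and $t_0>t_*$ such that, for problem (11):*

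1. *For $t_*<t\le t_0$ we have $w(t)=0$ and $\min_{\overline\Omega}\lambda(t)>0$. In particular, every initial guess $(\lambda,w)$ that is sufficiently close in $L_\infty$ to the path at $t_0$ has the active set $E_0=\Omega$.*
2. *Every run of Algorithm 1 that starts at $t_0$ with $E_0=\Omega$ satisfies*

$$
\|y_{k+1}-y(t_k)\|\ge c\,\|y(t_*)-y(t_k)\|>0\qquad\text{whenever }\ \underline t\le t_k<t_*. \tag{22}
$$

Thus, on the whole interval $[\underline t,t_*[$, no amount of work reduces the error below a fixed fraction of the error made by stopping at $t_*$.

*Proof* Use the construction above. For $E=\Omega_\delta$ we have $w=0$, and (13) gives

$$
\lambda=\frac{t_*}t\,g+\Big(1-\frac{t_*}t\Big)R_tg. \tag{23}
$$

For $i\in P$, the mean of $R_{t_*}g$ over $C_i$ is $t_*(\hat b_{t_*})_i+O(\theta^3)$. For small $\theta$ it has a positive lower bound, by Lemma 3 with $I=\emptyset$. Moreover, $R_tg=S_\delta(AR_tg)$, where $AR_t$ is bounded uniformly in $\delta$ and norm continuous in $t$ near $t_*$. By Lemma 4, $R_{t_*}g>0$ on the compact set $\{g=0\}$ if $\delta$ is small.

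Fix such a $\delta$. Since $t\mapsto R_tg$ is continuous in $C(\overline{\Omega}_\delta)$, we have $R_tg>0$ on a fixed neighborhood of $\{g=0\}$ for $t$ near $t_*$. Outside this neighborhood $g$ has a positive lower bound. Hence (23) is positive for $t_*<t\le t_0$ if $t_0$ is close to $t_*$. This proves assertion 1.

As long as $t_k>t_*$, the inactive set remains $\emptyset\in\mathcal F(\emptyset,0)$. Steps with $t_k=t_*$ give $w=0$, $\lambda=g$ and the inactive set $\{g=0\}\in\mathcal F(P,0)$. By Proposition 2 and induction, every step with $t=t_k\in[\underline t,t_*[$ starts from a set in $\mathcal F(I,\tau)$ for some $I\in\mathcal T$. By (12), (16) and Proposition 2,

$$
\|y_{k+1}-y(t)\|=\|R_t(w_{k+1}-w(t))\|\ge\tau\Big(\big\|\hat R_t\big(\hat w(I,t)-\hat w(I_*,t)\big)\big\|-C\theta\Big).
$$

By Lemma 3, the vectors $\hat w(I,t)$ and $\hat w(I_*,t)$ have the different supports $I$ and $I_*$. So the norm on the right has a positive minimum $c_1$ over $I\in\mathcal T$, $t\in[0,t_*]$ and both methods.

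On the other hand, (14) and $\|R_t\|\le1$ give $\|y(t)-y(t_*)\|\le\tau(c_2+C\theta)$, where $c_2$ is the corresponding maximum of $\|\hat w(I_*,t)\|+\|\hat g\|$. This difference of states is nonzero, since $R_t$ is injective, $g\ge0$, and $w(t)\ge0$ does not vanish identically. For small $\theta$ we obtain (22) with $c=c_1/(2c_2)$, which does not depend on $\underline t$. □

For perturbed data, the obstruction can be avoided only by placing a parameter very close to $t_*$.

**Corollary 1** *In the situation of Theorem 2, let $\epsilon>0$. There is an $L_2$-neighborhood of $y_d$ such that, for every desired state in it, (22) holds for all runs that start at $t_0$ with $E_0=\Omega$ and have no parameter in $]t_*-\epsilon,t_*+\epsilon[$.*

*Proof* A perturbation $f$ of $y_d$ subtracts $R_tf$ from (23). Since $R_t$ maps $L_2$ boundedly into the continuous functions, positivity persists for $t_*+\epsilon\le t\le t_0$ and small $f$. For $\underline t\le t\le t_*-\epsilon$, the perturbation replaces $p_t$ in (17) by $p_t+a_tR_tf/\tau$. Proposition 2 uses $p_t$ only through the bound $\|p_t-\Pi\hat p_t\|\le C\theta^3$. We may take this bound to be strict, and it then persists for small $f$. Finally, the path changes by $O(\|f\|)$, uniformly on $[\underline t,t_*]$. The proof of (22) therefore carries over. □

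## 6 Convergence along strictly complementary paths

In both examples, $\lambda(t_*)$ and $w(t_*)$ vanish simultaneously on a set of positive measure. We now show that every counterexample must have this feature at some parameter. The continuation argument follows [12, Theorem 5], with compactness in place of Lipschitz continuity of the Jacobian.

**Theorem 3** *Suppose that Assumption 1 holds, and consider (MY) or (L). Assume that the set $\{\lambda(t)=w(t)=0\}$ has measure zero for every $t\in\,]0,t_0]$. Then there is a nonincreasing sequence $t_k\to0$ for which Algorithm 1, started on the path, satisfies*

$$
\|y_k-y_*\|_\infty+\|u_k-u_*\|\to0 .
$$

*Proof* Write $M_t=a_t(1+V_t)$, where $V_t$ is compact, self-adjoint and norm continuous in $t$. For a step $\mathcal N(E;t)$ put $\sigma=a_t\lambda-w$. Then

$$
a_t\lambda=\chi_E\sigma,\qquad E_+=\{\sigma>0\},\qquad(1+V_t\chi_E)\sigma=-r_t .
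$$

The corresponding function $\sigma(t)$ on the path is continuous in $t$ with values in $L_2$, and it is nonzero almost everywhere.

Let $t$ range over the interval $\mathcal J_j=[2^{-j-1}t_0,2^{-j}t_0]$. With respect to $L_2(E)\oplus L_2(\Omega\setminus E)$, the operator $1+V_t\chi_E$ is block triangular with uniformly coercive diagonal blocks. So its inverse is bounded uniformly in $E$ and $t\in\mathcal J_j$.

Suppose that $E=\{\sigma'>0\}$ for some $\sigma'\in L_2(\Omega)$, and let $Z=E\triangle E(t)$. On $Z$ we have $|\sigma(t)|\le|\sigma'-\sigma(t)|$. From

$$
(1+V_t\chi_E)(\sigma-\sigma(t))=-V_t(\chi_E-\chi_{E(t)})\sigma(t)
$$

and $a_t\lambda=\chi_E\sigma$ we deduce

$$
\|\sigma-\sigma(t)\|\le C_j\|V_t\chi_Z\|\,\|\sigma'-\sigma(t)\|,\qquad\|\lambda-\lambda(t)\|+\|u-u(t)\|\le C_j\|\sigma'-\sigma(t)\|. \tag{24}
$$

We claim that there is $\varrho_j>0$ such that $C_j\|V_t\chi_Z\|\le1/2$ whenever $t\in\mathcal J_j$ and $\|\sigma'-\sigma(t)\|\le\varrho_j$. Otherwise there are counterexamples with $t^n\to t$ in $\mathcal J_j$, for which both $\sigma'_n$ and $\sigma(t^n)$ converge to $\sigma(t)$. Since $\sigma(t)\ne0$ almost everywhere, $|Z_n|\to0$. Compactness of $V_t$ then gives $\|V_{t^n}\chi_{Z_n}\|\to0$, a contradiction. We may also require $C_j\varrho_j\le2^{-j}$.

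Traverse $\mathcal J_j$ in finitely many updates, each of which changes $\sigma(t)$ by at most $\varrho_j/2$. If the error in $\sigma$ is initially at most $\varrho_j/2$, then (24) restores this bound after each step and gives $\|u_{k+1}-u(t_k)\|\le2^{-j}$. At the left endpoint, keep $t$ fixed for finitely many steps, until the error is at most $\varrho_{j+1}/2$. Induction on $j$ yields $t_k\to0$ and $u_{k+1}-u(t_k)\to0$. The assertion follows from $u(t)\to u_*$ and the continuity of $S$. □

*Remark 3* For (MY) and problem (11), the hypothesis of Theorem 3 holds whenever $y_d\ne0$ almost everywhere. Indeed, $y(t)\in H^4_{\rm loc}(\Omega)$ satisfies $Hy(t)-y_d=\lambda(t)$. On $\{\lambda(t)=w(t)=0\}$ the state vanishes, and so do its derivatives up to order four, almost everywhere. Hence $y_d=0$ almost everywhere on this set.

## 7 Conclusion

The convergence theorem of [12] separates barrier methods from their two main competitors. Under the same assumptions, the Moreau–Yosida and Lavrentiev paths can contain a point that undamped Newton path-following cannot pass, whatever nonincreasing parameters it uses. The theorem is recovered for strictly complementary paths, but Corollary 1 shows that success near a degenerate problem may require parameters in an arbitrarily short interval. A convergence guarantee for the whole problem class therefore needs a safeguard inside the corrector, such as a line search, and cannot come from the size of the parameter updates alone.

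Theorem 2 makes no statement about parameters below $\underline t$. It remains open whether a single problem with fully distributed control defeats all parameter sequences in the sense of Theorem 1, and whether the path can be lost for problem (11) on a convex domain.
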